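# Secret Key Gain from Gaussian Sources with Two-Way Private Communication: Thresholds and a Lower Bound on the Public Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private channel of rate $R_2$ supplies a secret key of rate $R_2$ by itself. We call the rate that correlated sources add to this the *gain*. For vector Gaussian sources and one-way communication, known results imply that the gain does not depend on how the communication is split between public and private channels. We study how far this extends to two-way communication.

In the model of Xu and Cao, if the cross-covariance of Bob's and Eve's observations is symmetric and positive semi-definite, we determine exactly when the gain is positive, and private communication then suffices. For a symmetric family of weakly correlated scalar sources, it asymptotically achieves the full mutual information, even where the one-way gain is zero.

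We then prove a lower bound on the public rate. Suppose Alice and Bob observe scalars and Eve's estimate of the pair has a nonsingular covariance. Near the threshold of public key agreement, a gain $\Delta$ requires public rate at least $\Delta$, whatever the private rate and the number of rounds. This gives an open set of Gaussian sources with positive gain under public discussion and zero gain without it. The proof rests on a new extremal inequality.

## I. Introduction

Key generation from correlated sources by public discussion goes back to Ahlswede and Csiszár [1] and Maurer [2]. Csiszár and Narayan [3] solved the one-way problem under a rate constraint, and Watanabe and Oohama [4] solved it for vector Gaussian sources. Cao and Kang [5] added a private channel of rate $R_2$ to the public channel of rate $R_1$, and observed that a private bit can be worth more than one key bit. Xu and Cao [6] found the corresponding vector Gaussian region. By [4] and [6], the one-way gain $R_K-R_2$ of a Gaussian source depends only on $R_1+R_2$ (Remark 1 below).

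Two-way public discussion can produce a key when one-way discussion cannot. Repetition protocols give conditions for a positive rate [2], [7], [8], and have been combined with post-selection of Gaussian data [9]. The parity-check protocol [10] achieves better rates, whose order in the satellite model was determined in [11]. Rate-limited interaction without side information at Eve was studied in [12], [13].

In this paper, we allow interaction in the model of [6]. One might expect to run a public protocol over the private channel and recycle the transcript as key. But the transcript is correlated with Eve's source, and this correlation is subtracted from the key. It can exceed the small rate that advantage distillation produces.

We show that the loss can be made negligible whenever Alice and Bob have features whose covariance exceeds the product of the standard deviations of Eve's estimates of them. The scheme is the protocol of [10], [11]. Our contributions to it are a preprocessing step and a bound on what Eve's source reveals about the entire transcript.

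We also show that for other Gaussian sources no protocol avoids the loss. Here the usual converse, which hands the private messages to Eve at a cost of $R_2$, cannot work, because the public capacity is positive. We use auxiliary receivers, an idea due in this setting to Gohari and Anantharam [14]. We take two receivers that make Alice and Bob conditionally independent, although Eve need not be able to simulate either. Each is moved in steps to a receiver that Eve can simulate, and the slack in the two independence inequalities pays for the moves.

Section II gives the model and results. Section III proves the general achievability theorem, Section IV proves the lower bound, and Section V lists what remains open. The other proofs are in the appendices.

## II. Problem Statement and Main Result

### A. General Memoryless Sources

Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d. from the law of $(X,Y,Z)$. Logarithms are natural and $\|\cdot\|$ is the $L^2$ norm. Alice and Bob have independent local randomness. A code consists of

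- finitely many messages $F_1,F_2,\dots$, sent alternately, each computed from the sender's observation, local randomness and the earlier messages;
- a division of each message into a public and a private part, taking values in fixed finite sets whose log-cardinalities sum to at most $nR_1$ and $nR_2$, respectively;
- keys $K_1,K_2$ in a finite set $\mathcal K$, computed by Alice and Bob at the end.

The number of rounds may grow with $n$. Let $M$ be the whole transcript and $M_1$ its public part.

**Definition 1.** A rate $R_K$ is achievable if a sequence of codes satisfies $\frac1n\log|\mathcal K|\to R_K$, $\Pr\{K_1\ne K_2\}\to0$, and $\log|\mathcal K|-H(K_1|Z^n,M_1)=o(n)$. The supremum of achievable rates is $C(R_1,R_2)$, and the *gain* is
$$G(R_1,R_2)=C(R_1,R_2)-R_2 .$$

Spare private rate can carry fresh key, so $G$ is nonnegative and nondecreasing in each argument. Using only a fraction $t\in[0,1]$ of the samples, or sending the public messages privately, gives
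$$G(tR_1,tR_2)\ge t\,G(R_1,R_2),\qquad G(R_1,R_2)\le R_1+G(0,R_1+R_2). \tag{1}$$
If $Z'$ is a degraded version of $Z$, then
$$G(R_1,R_2)\le I(X;Y|Z'). \tag{2}$$
Indeed, $H(K_1|Z^n,M_1)\le nR_2+H(K_1|Z'^n,M)$, and the standard converse [1], [7] bounds the last term by $nI(X;Y|Z')+o(n)$.

**Theorem 1.** *Suppose that $u=u(X)$ and $v=v(Y)$ have mean zero and finite variance, and that*
$$\mathbb E[uv]>\big\|\mathbb E[u|Z]\big\|\,\big\|\mathbb E[v|Z]\big\| . \tag{3}$$
*Then $G(0,R_2)>0$ for every $R_2>0$.*

*Proof.* See Section III.

### B. Gaussian Sources

All Gaussian variables have mean zero. The model of [6] is
$$\mathbf Y=\mathbf X+\mathbf N_Y,\qquad \mathbf Z=\mathbf X+\mathbf N_Z, \tag{4}$$
where $\mathbf X,\mathbf N_Y,\mathbf N_Z$ are jointly Gaussian with covariances $\mathbf K,\mathbf K_Y,\mathbf K_Z\succ0$, and the noise pair is independent of $\mathbf X$. Put $\mathbf K_{YZ}=\mathbb E[\mathbf N_Y\mathbf N_Z^T]$.

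**Remark 1.** In [6, Th. 2], the one-way gain is a maximum over two matrices $\mathbf B_1,\mathbf B_2$, subject to a constraint on $R_1+R_2$ and a constraint on $R_1$. The latter is void when $\mathbf B_1=0$. Dropping it gives the public-only problem at rate $R_1+R_2$, where $\mathbf B_1=0$ is optimal by [4, Th. 2]. So the one-way gain depends only on $R_1+R_2$. It vanishes identically if and only if $\mathbf K_Z\preceq\mathbf K_Y$ [4, Eq. (3)].

**Theorem 2.** *In (4), suppose that $\mathbf K+\mathbf K_{YZ}$ is symmetric and positive semi-definite. If $\mathbf K_Z\preceq\mathbf K_{YZ}$, then $G\equiv0$. Otherwise $G(0,R_2)>0$ for every $R_2>0$.*

*Proof.* Write $\mathbf L=\mathbf K+\mathbf K_{YZ}$ and $\boldsymbol\Sigma_Z=\mathbf K+\mathbf K_Z$. In the first case, add independent Gaussian noise of covariance $\mathbf L-\boldsymbol\Sigma_Z$ to $\mathbf Z$. The result $\mathbf Z'$ has $\operatorname{cov}(\mathbf X,\mathbf Y|\mathbf Z')=\mathbf K-\mathbf K\mathbf L^{-1}\mathbf L=0$, and (2) applies.

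In the second case, $\mathbf L\eta=\lambda\boldsymbol\Sigma_Z\eta$ for some $\eta\ne0$ and $\lambda\in[0,1)$. Take $u=\eta^T\boldsymbol\Sigma_Z\mathbf K^{-1}\mathbf X$ and $v=\eta^T\mathbf Y$. Then $\mathbb E[u|\mathbf Z]=\eta^T\mathbf Z$, $\mathbb E[v|\mathbf Z]=\lambda\eta^T\mathbf Z$ and $\mathbb E[uv]=\|\eta^T\mathbf Z\|^2$. Thus (3) holds. ∎

By (2), the gain never exceeds $I(X;Y)$. Private interaction can raise it from zero to asymptotically this value.

**Theorem 3.** *Let $X,Y,Z$ be jointly Gaussian scalars of unit variance, with $\mathbb E[XY]=\rho\in(0,1)$ and $\mathbb E[XZ]=\mathbb E[YZ]=r\ge0$. If $r^2\ge\rho$, then $G\equiv0$. If $\rho\to0$ and $r^4\log(1/\rho)=o(\rho^2)$, then*
$$\sup_{R_2}G(0,R_2)=(1-o(1))\,I(X;Y).$$

*Proof.* See Appendix A.

For $r=\rho^\beta$ with $1/2<\beta\le1$, the second statement applies, while the one-way gain is zero in both directions.

We now turn to the lower bound. Let $X,Y$ be unit-variance scalars with correlation $\rho\in(0,1)$. Let $\mathbf Z$ be a vector of any fixed dimension, as permitted in [6, Remark 1]. Assume that $(X,Y,\mathbf Z)$ is Gaussian with nonsingular covariance. Define
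$$\mathbf V=(X,Y)^T,\qquad \mathbf P=\operatorname{cov}\big(\mathbb E[\mathbf V|\mathbf Z]\big),\qquad \tau=\tfrac12\Big(\sqrt{P_{11}P_{22}}+P_{12}\Big).$$

**Theorem 4.** *For these sources the following hold.*

1. *If $\rho\le\tau$, then $G\equiv0$. If $\rho>\tau$, there is $c>0$, depending on the source, such that $G(R_1,R_2)\ge c\min\{R_1,1\}$ for all $R_1,R_2$.*
2. *If $\mathbf P$ is singular and $\rho>\tau>0$, then $G(0,R_2)>0$ for every $R_2>0$.*
3. *Every covariance matrix with $\mathbf P$ nonsingular and $\rho=\tau$ has a neighborhood in which*
$$G(0,R_2)=0\quad\text{and}\quad G(R_1,R_2)\le R_1\qquad\text{for all }R_1,R_2. \tag{5}$$

*Proof.* Part 1 adapts the known arguments of [7]–[9] and is proved in Appendix B. In part 2 we have $\tau=\sqrt{P_{11}P_{22}}$, so (3) holds with $u=X$ and $v=Y$. Part 3 is proved in Section IV.

Increasing $\rho$ slightly in part 3, with the other covariances fixed, gives $\rho>\tau$. Hence there is a nonempty open set of sources on which
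$$cR_1\le G(R_1,R_2)\le R_1\qquad(0\le R_1\le1,\ R_2\ge0). \tag{6}$$
For these sources a small gain $\Delta$ requires public rate of order exactly $\Delta$, uniformly in the private rate. Part 2 shows that the rank assumption cannot be removed.

**Example 1.** Let $\mathbf Z=(X+N_1,Y+N_2)$, with independent Gaussian noises of variance $\nu$. Then $\rho>\tau$ exactly when $\nu\rho>(1-\rho^2)/2$. Both (5) and (6) hold

- for $\rho=0.01$ and $50\le\nu\le55$;
- for all sufficiently small $\rho$ and $1/2\le\nu\rho\le5/8$.

If $\rho\le1/2$ and $\nu\rho\ge1$, then $G(0,R_2)>0$ for all $R_2>0$. These claims are proved in Appendix C.

## III. Proof of Theorem 1

### A. Principles of the Achievability

Alice and Bob run a short protocol on many independent blocks, compress its messages, and hash the whole transcript.

Let $\tilde X,\tilde Y$ be finite-valued variables generated locally from $X^l,Y^l$. Let $W=(F_1,F_2,\dots)$ be the transcript of a finite deterministic protocol on $(\tilde X,\tilde Y)$. Put
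$$\Lambda(W)=\sum_{j:\,\text{Alice sends}}I(F_j;\tilde Y|F^{j-1})+\sum_{j:\,\text{Bob sends}}I(F_j;\tilde X|F^{j-1}). \tag{7}$$
By the chain rule, $\Lambda(W)=H(W)-H(W|\tilde X)-H(W|\tilde Y)$.

**Lemma 1.** *For all sufficiently large $R_2$, we have $G(0,R_2)\ge\frac1l\big[\Lambda(W)-I(W;Z^l)\big]$.*

*Proof.* Apply Slepian–Wolf coding [15] in each round, across independent blocks. Both parties recover all copies of $W$ with high probability, at any private rate above $H(W|\tilde X)+H(W|\tilde Y)$ per block. Eve sees only her source, so privacy amplification [16] extracts any key rate below $H(W|Z^l)$ per block. The difference of these rates is $\Lambda(W)-I(W;Z^l)$. ∎

### B. The Leakage of the Parity-Check Protocol

Call $(S,T,E)$ a *$(\theta,g)$-source* if $S,T$ are uniform on $\{\pm1\}$ with $\mathbb E[ST]=\theta\in(0,1)$, and the following holds. There is a probability measure $Q$ such that the densities $\ell_{s,t}=dP_{E|S=s,T=t}/dQ$ exist and satisfy, in $L^2(Q)$,
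$$\|\ell_{s,t}-1\|^2\le g,\qquad \Big\|\tfrac12(\ell_{s,t}+\ell_{-s,-t})-1\Big\|\le g. \tag{8}$$

**Lemma 2.** *Let $N=2^J$ satisfy $N\theta\le1$ and $Ng\le1$. For every $n$, there is a deterministic protocol on $n$ samples of a $(\theta,g)$-source whose transcript satisfies*
$$\Lambda(W)-\mathbb E\,D(P_{E^n|W}\|Q^n)\ge n\Gamma-\frac16,\qquad \Gamma=\frac{\tanh^2(N\theta)}{2N^2}-\frac{2g}{N}-8Jg^2. \tag{9}$$
*If $\theta\to0$ and $g^2\log(1/\theta)=o(\theta^2)$, then $N$ can be chosen so that $\Gamma=(1-o(1))\theta^2/2$.*

The expected divergence in (9) is an upper bound on $I(W;E^n)$.

*Proof.* Initially each index is an *active group*. The *leader* of a group is its smallest index. In stage $j=0,\dots,J-1$, the active groups have size $2^j$ and are paired in a fixed order. An unpaired group is *retired*.

For each pair, Alice sends the product of her two leader signs, and Bob sends the product of his. The groups merge. Their union stays active if the products agree and is retired otherwise. After these stages, Alice sends her leader sign in each active group.

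*1) The conditional law.* Fixing the messages up to any stage is equivalent to fixing, within every group, the products $S_{i_0}S_i$ and $T_{i_0}T_i$, where $i_0$ is the leader. The groups are therefore conditionally independent. The law of each group's signs is invariant under reversing all of Alice's and Bob's signs together.

In an active group, the two parties' products coincide. If its size is $2^j$, its leader signs have law proportional to $(1+\theta st)^{2^j}$. They are uniform, with correlation
$$\theta_j=\tanh(2^j\operatorname{artanh}\theta),\qquad \tanh(2^j\theta)\le\theta_j\le2^j\theta .$$

*2) The number of groups.* Let $n_j$ count the active groups of size $2^j$. A pair stays active with probability $(1+\theta_j^2)/2$, so
$$\tfrac14(\mathbb En_j-1)\le\mathbb En_{j+1}\le\tfrac14(1+\theta_j^2)\,\mathbb En_j .$$
Since $\sum_{j<J}\theta_j^2\le1/3$, it follows that
$$n4^{-j}-\tfrac13\le\mathbb En_j\le2n4^{-j}\qquad(0\le j\le J). \tag{10}$$

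*3) The last message.* Uniform signs with correlation $\theta_J$ have mutual information at least $\theta_J^2/2$. Keeping only the last term of (7) gives
$$\Lambda(W)\ge \frac{n\tanh^2(N\theta)}{2N^2}-\frac16 .$$

*4) The divergence.* Given $W$, the divergence is a sum over groups. By convexity, (8) and $D\le\chi^2$, each final active group contributes at most $Ng$. By (10), their expected total is at most $2ng/N$.

Now take a retired group of size $b\le N$. Its conditional density relative to $Q^b$ is a mixture of densities $(L+\bar L)/2$, where
$$L=\prod_i\ell_{s_i,t_i}(e_i)=\prod_i(1+\delta_i),\qquad \bar L=\prod_i\ell_{-s_i,-t_i}(e_i)=\prod_i(1+\bar\delta_i).$$
Under $Q^b$, the $\delta_i$ are independent and centered. Write $L=1+\sum_i\delta_i+L'$. The remainder $L'$ is orthogonal to every function of one coordinate, and
$$\|L'\|^2\le(1+g)^b-1-bg\le b^2g^2 .$$
The same holds for $\bar L$. The second condition in (8) then gives
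$$\Big\|\tfrac12(L+\bar L)-1\Big\|^2\le bg^2+b^2g^2\le2b^2g^2 .$$
By convexity, this bounds the divergence of the group. The squared sizes of the groups retired in stage $j$ sum to at most $2\cdot4^jn_j$, whose expectation is at most $4n$. Each stage thus contributes at most $8ng^2$, and (9) follows.

For the last assertion, put $\delta=\max\{\theta,\sqrt{g/\theta}\}$, which tends to zero. Choose $N$ with $\delta/2<N\theta\le\delta$. Then $Ng\to0$, $2g/N\le4\theta^2\sqrt{g/\theta}=o(\theta^2)$, and $J\le\log_2(1/\theta)$. ∎

### C. The Preprocessing

Inequality (3) is strict, so after truncating and recentering we may assume that $u,v$ are bounded. Choose $\alpha_1>\|\mathbb E[u|Z]\|$ and $\alpha_2>\|\mathbb E[v|Z]\|$ with $\alpha_1\alpha_2<\mathbb E[uv]$. Replace $u,v$ by $\epsilon u/\alpha_1$ and $\epsilon v/\alpha_2$, for a small fixed $\epsilon\in(0,1)$. Then
$$|u|,|v|\le1,\qquad \|\mathbb E[u|Z]\|,\ \|\mathbb E[v|Z]\|\le\epsilon,\qquad \gamma:=\mathbb E[uv]>\epsilon^2 .$$

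Take $B=\lceil\epsilon^{-4k}\rceil$ blocks of $k$ samples. Let $U_i$ and $V_i$ be the products of $u$ and of $v$ over block $i$. Alice draws a sign $S$ with conditional mean $B^{-1}\sum_iU_i$. Bob draws a sign $T$ with conditional mean $B^{-1}\sum_iV_i$. Let $E=Z^{Bk}$ and let $Q$ be its law.

The signs are uniform, with $\theta=\gamma^k/B\le1/2$. Put $\sigma^2=\epsilon^{2k}/B$, and let a hat denote conditional expectation given $E$. Independence of the samples gives $\|\hat S\|,\|\hat T\|\le\sigma$. It also gives
$$\widehat{ST}-\theta=\frac1{B^2}\sum_i\big(\widehat{U_iV_i}-\gamma^k\big)+\frac1{B^2}\sum_{i\ne j}\hat U_i\hat V_j .$$
The first sum has independent centered terms of variance at most one. In the second, terms with different unordered pairs $\{i,j\}$ are orthogonal. Hence
$$\|\widehat{ST}-\theta\|\le B^{-3/2}+\sqrt2\,\epsilon^{2k}/B\le3\sigma^2 .$$
By Bayes' rule,
$$\ell_{s,t}-1=\frac{s\hat S+t\hat T+st(\widehat{ST}-\theta)}{1+st\theta},$$
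so (8) holds with $g=100\sigma^2$.

Now $g/\theta=100(\epsilon^2/\gamma)^k$ decays exponentially, while $\log(1/\theta)=O(k)$. For large $k$, Lemma 2 gives $\Gamma>0$, and the right side of (9) is positive for large $n$. Lemma 1 gives $G(0,R_2)>0$ for large $R_2$, and (1) extends this to every $R_2>0$. ∎

## IV. The Converse of Theorem 4

### A. The Extremal Inequality

Consider a code with $R_1=0$ and put $W=(M,K_1)$. Then $W\to(X^n,Y^n)\to\mathbf Z^n$ is a Markov chain. Define
$$\Phi(W)=I(W;X^n)+I(W;Y^n)-I(W;X^n,Y^n).$$
We have
$$\begin{aligned}
H(W)-\Phi(W)&=H(W|X^n)+H(W|Y^n)-H(W|X^n,Y^n)\\
&\overset{(a)}=\sum_{j:\,\text{Alice}}H(F_j|Y^n,F^{j-1})+\sum_{j:\,\text{Bob}}H(F_j|X^n,F^{j-1})+H(K_1|Y^n,M)\\
&\overset{(b)}\le nR_2+o(n),
\end{aligned}$$
where

- (a) holds because each message, and $K_1$, is independent of the other party's source given the sender's source and the earlier messages;
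- (b) uses the rate constraint, the Markov chain $K_1\to(Y^n,M)\to K_2$, and Fano's inequality.

Since $\log|\mathcal K|\le H(W|\mathbf Z^n)+o(n)$, it follows that
$$\log|\mathcal K|\le nR_2+\Phi(W)-I(W;\mathbf Z^n)+o(n).$$
In view of (1), both claims in (5) follow if
$$I(W;X^n)+I(W;Y^n)\le I(W;X^n,Y^n)+I(W;\mathbf Z^n) \tag{11}$$
for every $n$ and every finite-valued $W$ with $W\to(X^n,Y^n)\to\mathbf Z^n$.

To state a sufficient condition, describe a unit-variance Gaussian scalar $O$ by its correlations $m=(x,y)^T$ with $X$ and $Y$. With $\boldsymbol\Sigma=\operatorname{cov}(\mathbf V)$, we have $\operatorname{cov}(\mathbf V|O)=\boldsymbol\Sigma-mm^T$. Define
$$\mathcal E=\{m:mm^T\preceq\mathbf P\},\qquad \mathcal H=\{(x,y)\in(0,1)^2:xy=\rho\}.$$
Eve can simulate the points of $\mathcal E$. The points of $\mathcal H$ make $X$ and $Y$ conditionally independent.

Writing $m=\mathbf P^{1/2}e$ with $|e|\le1$ and maximizing a quadratic form gives
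$$\max_{m\in\mathcal E}xy=\tau. \tag{12}$$
Thus $\mathcal E$ and $\mathcal H$ are disjoint when $\rho>\tau$.

For $m=(x,y)$ and $m'=(x',y')$ with $0<y<y'<1$, put
$$a(m)=\frac{(x-\rho y)^2}{1-y^2},\qquad d(m,m')=\frac{(xy'-x'y)^2}{y'^2-y^2}.$$
Note that $\operatorname{var}(X|O,Y)=1-\rho^2-a(m)$, and that $a(m)=x^2-\rho^2$ on $\mathcal H$.

A *chain* for an ordered pair $(m_{-1},m_0)\in\mathcal H^2$ is a sequence $m_i=(x_i,y_i)$, $1\le i\le k$, such that
$$y_0<y_1<\dots<y_k<1,\qquad m_k\in\mathcal E,\qquad a(m_i)+d(m_{i-1},m_i)\le a(m_{i-2})\quad(1\le i\le k). \tag{13}$$

**Theorem 5.** *Let $m,m'\in\mathcal H$. Suppose that $(m',m)$ has a chain, and that $(m,m')$ has a chain when the roles of $X$ and $Y$ are exchanged. Then (11) holds for every $n$ and every finite-valued $W$ with $W\to(X^n,Y^n)\to\mathbf Z^n$.*

### B. Some Lemmas

Fix $n$ and $W$. An *observation* is a vector $O$ jointly Gaussian with $\mathbf V$. Generate $O^n$ from $\mathbf V^n$ through the memoryless channel $P_{O|\mathbf V}$, conditionally independently of $W$. Write
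$$\psi(O)=I(W;O^n),\qquad \psi(O|O')=\psi(O,O')-\psi(O').$$
Let $O_m$ denote the unit-variance scalar observation with correlations $m$.

**Lemma 3.** *If $\operatorname{cov}(\mathbf V|O)\preceq\operatorname{cov}(\mathbf V|O')$, then $\psi(O')\le\psi(O)$.*

*Proof.* This is the usual degradedness order for Gaussian channels. Let $\hat{\mathbf V}=\mathbb E[\mathbf V|O]$ and $\hat{\mathbf V}'=\mathbb E[\mathbf V|O']$, so that $\operatorname{cov}(\hat{\mathbf V})\succeq\operatorname{cov}(\hat{\mathbf V}')$. Using fresh randomness, split $\hat{\mathbf V}$ into two independent Gaussian summands, the first with covariance $\operatorname{cov}(\hat{\mathbf V}')$. This summand has the same joint law with $\mathbf V$ as $\hat{\mathbf V}'$ has. Since $\mathbf V\to\hat{\mathbf V}'\to O'$, the channel to $O'$ can be simulated from $O$. Apply data processing. ∎

**Lemma 4.** *If $(m_{-1},m_0)$ has a chain, then*
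$$\psi(O_{m_0})\le\psi(\mathbf Z)+\psi(O_{m_{-1}}|Y)+\psi(O_{m_0}|Y). \tag{14}$$

*Proof.* For $0\le t<1-\rho^2$, let $\varphi(t)=\psi(O)-\psi(Y)$, where $O$ is any observation with
$$\operatorname{cov}(\mathbf V|O)=\operatorname{diag}(1-\rho^2-t,\,0).$$
By Lemma 3, $\varphi$ is well defined, nonnegative and nondecreasing. Moreover, $\psi(O_m|Y)=\varphi(a(m))$.

Write $a_i=a(m_i)$ and $d_i=d(m_{i-1},m_i)$. By (13) and induction, $a_i+d_i\le\max\{a_{-1},a_0\}<1-\rho^2$. Let $e_1=(1,0)^T$. The matrix
$$\boldsymbol\Sigma-m_im_i^T-d_ie_1e_1^T$$
has lower right entry $1-y_i^2>0$ and Schur complement $1-\rho^2-a_i-d_i>0$. It is therefore positive definite.

Consequently there is an observation $(O,O')$ consisting of two independent standard normals, with correlation vectors $m_i$ and $\sqrt{d_i}\,e_1$. In particular, $O'$ is independent of $(O,Y)$.

The matrix $m_im_i^T+d_ie_1e_1^T-m_{i-1}m_{i-1}^T$ has a positive lower right entry and determinant
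$$d_i(y_i^2-y_{i-1}^2)-(x_{i-1}y_i-x_iy_{i-1})^2=0,$$
so it is positive semi-definite. Hence
$$\begin{aligned}
\psi(O_{m_{i-1}})&\overset{(a)}\le\psi(O)+\psi(O'|O)\\
&\overset{(b)}\le\psi(O)+\psi(O'|O,Y)\\
&=\psi(O_{m_i})+\varphi(a_i+d_i)-\varphi(a_i)\\
&\overset{(c)}\le\psi(O_{m_i})+\varphi(a_{i-2})-\varphi(a_i),
\end{aligned}$$
where

- (a) is Lemma 3 applied to $(O,O')$ and $O_{m_{i-1}}$;
- (b) holds because $I(W;O'^n|O^n)\le I(W,Y^n;O'^n|O^n)$ and $I(Y^n;O'^n|O^n)=0$;
- (c) uses (13).

Summing over $i$ gives
$$\psi(O_{m_0})\le\psi(O_{m_k})+\varphi(a_{-1})+\varphi(a_0)-\varphi(a_{k-1})-\varphi(a_k).$$
Drop the last two terms. Since $m_k\in\mathcal E$, Lemma 3 gives $\psi(O_{m_k})\le\psi(\mathbf Z)$. ∎

### C. Proof of Theorem 5

Let $O$ be either $O_m$ or $O_{m'}$. Since $X^n$ and $Y^n$ are independent given $O^n$,
$$\psi(X|O)+\psi(Y|O)\le\psi(X,Y|O).$$
Using $\psi(X,Y,O)=\psi(X,Y)$, this rearranges to
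$$\Phi(W)\le\psi(O)-\psi(O|X)-\psi(O|Y).$$
Add the two instances and regroup:
$$\begin{aligned}
2\Phi(W)\le{}&\big[\psi(O_m)-\psi(O_m|Y)-\psi(O_{m'}|Y)\big]\\
&+\big[\psi(O_{m'})-\psi(O_m|X)-\psi(O_{m'}|X)\big].
\end{aligned}$$
The first bracket is at most $\psi(\mathbf Z)$ by Lemma 4. So is the second, by the same lemma with $X$ and $Y$ exchanged. This is (11). ∎

### D. Proof of Theorem 4, Part 3

Let $\mathbf P\succ0$ and $\rho=\tau$. Put $q(m)=m^T\mathbf P^{-1}m$, so that $\mathcal E=\{q\le1\}$. Let $m_*=(x_*,y_*)$ be a maximizer in (12) with positive entries. Since $\mathbf P\prec\boldsymbol\Sigma$, both entries are below one, so $m_*\in\mathcal H$.

At $m_*$ we have $q=1$. The Lagrange condition and the homogeneity of $q$ give
$$x_*\,\partial_xq(m_*)=y_*\,\partial_yq(m_*)=1. \tag{15}$$
For a constant $A$ and small $\eta>0$, take
$$m_{-1}=(x_*e^{\eta},y_*e^{-\eta}),\qquad m_0=(x_*e^{-\eta},y_*e^{\eta}),\qquad m_1=(x_*e^{-\eta-A\eta^2},y_*e^{\eta+\eta^2}).$$
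The first two points lie in $\mathcal H$. By (15), $q(m_0)\le1+A_0\eta^2$ for a constant $A_0$ independent of $A$, and
$$q(m_1)=q(m_0)+(1-A)\eta^2+O(\eta^3).$$
Fix $A>A_0+1$. Then $q(m_1)<1$ for small $\eta$. Furthermore,
$$d(m_0,m_1)=\frac{\rho^2(e^{\eta^2}-e^{-A\eta^2})^2}{y_0^2(e^{2\eta^2}-1)}=O(\eta^2),\qquad a(m_1)=a(m_0)+O(\eta^2),$$
whereas $a(m_{-1})-a(m_0)\ge4x_*^2\eta$.

Thus (13) holds with $k=1$, and all its inequalities are strict, for small $\eta$. Exchanging $X$ and $Y$ in this construction gives the second chain required by Theorem 5, for the same two points of $\mathcal H$.

Fix such an $\eta$. For a nearby source with correlation $\tilde\rho$, multiply $m_{-1}$ and $m_0$ by $\sqrt{\tilde\rho/\rho}$ and keep the other points. The strict inequalities persist by continuity. Theorem 5 gives (11), and hence (5), throughout a neighborhood. ∎

## V. Conclusion

With one-way communication, public and private rates are interchangeable in the gain of a Gaussian source. With interaction, private communication still reaches the exact feasibility threshold for the sources of Theorem 2. For scalar legitimate observations and nonsingular $\mathbf P$, it stops strictly short of that threshold, and the gain there is limited by the public rate.

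We have not found the exact private threshold for nonsingular $\mathbf P$. In Example 1, as $\rho\to0$, it lies between $\nu\rho=5/8$ and $\nu\rho=1$, while the public threshold tends to $1/2$. We also do not know whether (3) is necessary for a private gain from every Gaussian source, or whether the logarithm in Theorem 3 can be removed.

## Appendix A: Proof of Theorem 3

If $r^2\ge\rho$, Eve can degrade $Z$ to a unit-variance scalar whose correlation with each of $X,Y$ is $\sqrt\rho$. Then (2) gives $G\equiv0$.

For the second statement, fix a partition of $(0,\infty)$ into intervals $I_1,\dots,I_b$ of positive length. Put $p_i=\Pr\{|X|\in I_i\}$ and $c_i=\mathbb E\big[|X|\,\big|\,|X|\in I_i\big]$. For each sample, Alice and Bob exchange the indices $(i,j)$ of the intervals containing $|X|$ and $|Y|$.

Given $(i,j)$, the signs $S,T$ of $X,Y$ are uniform. Differentiating the Gaussian density at $\rho=0$ shows that their correlation is $\theta_{ij}=(1+o(1))\rho c_ic_j$.

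Let $Q$ be the standard normal law, and put $h_{s,t}(\mu)=\Pr\{(\mu,\mu)^T+\mathbf N\in sI_i\times tI_j\}$, where $\mathbf N$ is Gaussian with covariance $\operatorname{cov}(\mathbf V|Z)$. Then
$$\ell_{s,t}(z)=\frac{h_{s,t}(rz)}{\mathbb E\,h_{s,t}(rZ)},\qquad h_{-s,-t}(\mu)=h_{s,t}(-\mu).$$
The covariance of $\mathbf N$ tends to the identity. Hence the first two derivatives of $h_{s,t}$ are uniformly bounded, and the denominator tends to $p_ip_j/4>0$. Taylor's formula gives
$$\|\ell_{s,t}-1\|=O(r),\qquad \Big\|\tfrac12(\ell_{s,t}+\ell_{-s,-t})-1\Big\|=O(r^2).$$
So each class $(i,j)$ is a $(\theta_{ij},O(r^2))$-source, and the last assertion of Lemma 2 applies.

Run that protocol separately in each class, and let $W$ include the interval indices. Given the indices, the classes are independent. The divergences from $Q^n$ therefore add, as do the terms of (7), and the index messages contribute nonnegative terms to (7). Thus
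$$\Lambda(W)-I(W;Z^n)\ge(1-o(1))\,n\sum_{i,j}p_ip_j\frac{\rho^2c_i^2c_j^2}{2}-\frac{b^2}6 ,$$
where $o(1)$ does not depend on $n$.

Letting $n\to\infty$ in Lemma 1, and then $\rho\to0$, gives
$$\liminf_{\rho\to0}\frac{\sup_{R_2}G(0,R_2)}{\rho^2/2}\ge\Big(\sum_ip_ic_i^2\Big)^2 .$$
The right side tends to one as the partition is refined. Since $G\le I(X;Y)=(1+o(1))\rho^2/2$, the theorem follows. ∎

## Appendix B: Proof of Theorem 4, Part 1

If $\rho\le\tau$, then (12) gives a point of $\mathcal E$ with $xy=\rho$, and (2) gives $G\equiv0$.

Suppose $\rho>\tau$. After an invertible linear map, $\mathbf Z=\mathbf h_1X+\mathbf h_2Y+\mathbf N$ with $\mathbf N$ standard normal and independent of $\mathbf V$. The cross term in the log-density of $(X,Y)$ is $\lambda xy$, where $\lambda=\rho/(1-\rho^2)$. We claim that
$$2\lambda>|\mathbf h_1||\mathbf h_2|+\mathbf h_1^T\mathbf h_2 . \tag{16}$$
Otherwise some $e$ with $|e|\le1$ satisfies $(e^T\mathbf h_1)(e^T\mathbf h_2)=\lambda$. Adding independent Gaussian noise of variance $1-|e|^2$ to $e^T\mathbf Z$ then gives an observation that cancels the cross term. Its correlation vector lies in $\mathcal E$ and has product $\rho$, contradicting (12).

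By (16), there are $x,y>0$ with $|x\mathbf h_1+y\mathbf h_2|^2<4\lambda xy$. Call a sample *kept* if $|X|\in[x,x+\epsilon]$ and $|Y|\in[y,y+\epsilon]$, and let $S,T$ be its signs. For kept samples, let $\omega=\Pr\{S\ne T\}/\Pr\{S=T\}$. Let $f_\pm$ be the density of $\mathbf Z$ given $S=T=\pm1$, and put $\kappa=\int\sqrt{f_+f_-}$. As $\epsilon\to0$,
$$\omega\to e^{-2\lambda xy},\qquad \kappa\to e^{-|x\mathbf h_1+y\mathbf h_2|^2/2}.$$
Fix $\epsilon$ with $\omega<\kappa$.

On a block of $N$ samples, Alice publishes whether all her magnitudes are in range, together with the products $S_1S_i$. Bob publicly accepts if all samples are kept and $T_1T_i=S_1S_i$ for every $i$. On an accepted block, $\Pr\{S_1\ne T_1\}\le\omega^N$, so Bob's uncertainty about $S_1$ is $O(N\omega^N)$.

Given also $S_1=T_1$, Eve must test $f_+^{\otimes N}$ against $f_-^{\otimes N}$. Since $f_-$ is the reflection of $f_+$, their Chernoff information is $-\log\kappa$. Her conditional entropy of $S_1$ is therefore at least $\kappa^Ne^{-o(N)}$.

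For a large fixed $N$, Eve's uncertainty exceeds Bob's. Reconciliation and privacy amplification on the accepted blocks [2], [16] give $G(R,0)>0$ for some finite $R$. Monotonicity and (1) give the stated bound. ∎

## Appendix C: Proof of Example 1

Here $\mathbf P=\boldsymbol\Sigma(\boldsymbol\Sigma+\nu\mathbf I)^{-1}\boldsymbol\Sigma$. Its eigenvalues, for the eigenvectors $(1,\pm1)^T$, are $\mu_\pm=(1\pm\rho)^2/(1\pm\rho+\nu)$. Thus
$$\tau=\frac{\mu_+}2,\qquad q(x,y)=\frac{(x+y)^2}{2\mu_+}+\frac{(x-y)^2}{2\mu_-}.$$
The first formula gives the stated public threshold. If $\rho\le1/2$ and $\nu\ge1/\rho$, then $P_{11}=P_{22}<(1+\rho^2)/(1-\rho+\nu)\le\rho$, so (3) holds.

The source is symmetric in $X$ and $Y$. It therefore suffices to give one chain in which $m_{-1}$ is $m_0$ with its coordinates exchanged. Since $q$ increases with $\nu$, only the largest $\nu$ needs checking.

*1) The case $\rho=0.01$, $\nu=55$.* Take
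$$m_{-1}=(0.11,\,1/11),\qquad m_0=(1/11,\,0.11),\qquad m_1=(0.06,\,0.12).$$
Then $a(m_1)<0.0036$, $d(m_0,m_1)<0.0081$ and $a(m_{-1})=0.012$. Also $q(m_1)<0.890+0.103<1$. So (13) holds.

*2) The case $\rho\to0$, $\nu=5/(8\rho)$.* Define $h$ by $e^{2kh}=4/3$, and take
$$m_{-1}=\sqrt\rho\,\big(e^{5h/2},e^{-5h/2}\big),\qquad m_i=\sqrt\rho\,\big(e^{-5(i+1/2)h},\,e^{(i+5/2)h}\big)\quad(0\le i\le k).$$
For fixed $k$ and $\rho\to0$, we have $a(m_i)/x_i^2\to1$. After division by $x_{i-1}^2$, the last condition of (13) therefore holds for small $\rho$ provided that
$$e^{-10h}+\frac{(e^h-e^{-5h})^2}{e^{2h}-1}<e^{10h}.$$
The two sides are $1+8h+O(h^2)$ and $1+10h+O(h^2)$, so this is true for large $k$.

As $k\to\infty$, we also have $|m_k|^2/\rho\to(3/4)^5+4/3<8/5$. Fix $k$ large enough for both strict inequalities. Since $\mu_\pm/\rho\to8/5$, we get $m_k\in\mathcal E$ for all sufficiently small $\rho$. ∎
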